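# Minimax Risks for Arbitrary Parameter Sets and Metric Losses under Sub-Gaussian Noise via Affine Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning under adversarial losses or covariate shift, the loss is unrelated to the geometry in which the noise acts, and the classical entropy characterizations of the minimax risk do not apply. In this study, we characterize minimax estimation from an observation with unknown sub-Gaussian noise, up to universal constants, for every parameter set and every metric loss. No convexity or compactness is assumed. We show that a min-max estimator built from pairwise affine discriminators is optimal within a factor of two, and that the largest tolerable noise level is the reciprocal of an optimized Gaussian width. For symmetric convex classes and arbitrary norms, this becomes a bias-width formula attained by a single discriminator class. In that case, we also show that exactly Gaussian noise is least favorable up to a logarithmic factor, but not up to a constant.

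## 1 Introduction

Many learning problems ask us to recover a parameter $\theta$ from a noisy vector $Y=m_\theta+\xi$. One example is the sequence model for generative adversarial networks (GANs), where the error is measured by an integral probability metric (IPM) (Liang, 2021). Another is regression under covariate shift, where labels are observed at source points and the error is measured under a target distribution (Ma et al., 2023). In both, the loss can be very different from the Euclidean distance between the means $m_\theta$.

General characterizations up to constants are known mainly in two situations. Local entropy gives the risk for the Euclidean loss on convex sets (Neykov, 2023). A modulus of continuity gives it for one linear functional on a convex set (Donoho, 1994). It has remained open which quantity plays this role for a general set and a general loss. Covering numbers cannot give constants: without constraints, the risk in a norm is a Gaussian width, which they determine only up to a logarithm.

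We settle this question for the sub-Gaussian observation model, in which the law of $\xi$ is unknown and satisfies $\mathbb E e^{\langle v,\xi\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$. These constraints are expectations of convex functions. Duality between measures and functions therefore bounds the loss of any estimator by a convex function of the data, at no cost in risk. Duality for the inf-convolution then extracts an affine discriminator for every pair of parameters.

**Contributions**

- **(A)** For every parameter set and metric loss, we show that pairwise affine discriminators attain the minimax risk within a factor of two under convex moment constraints. For sub-Gaussian noise, we obtain a geometric formula that is sharp up to universal constants, including in the confidence level (Section 5).
- **(B)** For symmetric convex classes and arbitrary seminorms, we show that a GAN-type estimator is minimax up to a universal constant, even for smooth, nearly Gaussian noise. We also determine the largest possible advantage of exactly Gaussian noise up to an iterated logarithm (Section 6).

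## 2 Related Work

The entropy theory of Le Cam (1973), Birgé (1983), and Yang and Barron (1999) is sharp for losses comparable to the information distance. Neykov (2023) treats all convex sets, and Prasadan and Neykov (2024) treat star-shaped sets with unknown sub-Gaussian noise, both for the Euclidean loss. For scalar linear functionals on convex sets, affine estimators are optimal up to constants (Donoho, 1994; Polyanskiy and Wu, 2019). Our results allow nonconvex sets, nonlinear targets, and arbitrary metrics.

For vector targets, Juditsky and Nemirovski (2020) study polyhedral estimates under sub-Gaussian noise. They prove near-optimality up to logarithms when the signal set and the dual unit ball are spectratopes. Uppal et al. (2019) obtain rates for Besov IPMs up to logarithms. The bounds of Chen et al. (2024) cover general convex model classes with a polynomial gap. In our observation model, the gap is a universal constant.

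Estimation by pairwise tests goes back to Le Cam and Birgé. Goldenshluger et al. (2015) combine affine tests at a cost logarithmic in the number of hypotheses, and Bousquet et al. (2019) obtain linear tests for hypothesis selection from the minimax theorem. To our knowledge, the general converse proved here is new: every estimator yields a system of affine tests with comparable risk.

The duality we use is that of moment problems (Isii, 1962; Strassen, 1965), also used to describe e-variables (Larsson et al., 2025). Comminges et al. (2021) show that an unknown noise law changes the rates in sparse models. The coupling in Lemma 19 is of the kind used by Hua et al. (2026) for Talagrand's convexity problem, and we include a proof.

## 3 Preliminary

We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector in $\mathbb R^d$, and $c,C$ for positive universal constants.

**Sub-Gaussianity and Convex Order.** We write $\xi\in\mathcal S(\sigma)$ if $\mathbb E e^{\langle v,\xi\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v\in\mathbb R^d$. For integrable $\xi$, we write $\xi\preceq\sigma G$ if $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\sigma G)$ for all convex $\varphi:\mathbb R^d\to\mathbb R$.

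**Inf-Convolution.** For finite convex functions $\varphi,\psi$ on $\mathbb R^d$, the convex conjugates satisfy
$$(\varphi+\psi)^\star(u)=\min_g\{\varphi^\star(g)+\psi^\star(u-g)\}$$
(Rockafellar, 1970, Theorem 16.4). If $\varphi+\psi\ge t$, then $u=0$ gives a vector $g$ with $\varphi^\star(g)+\psi^\star(-g)\le-t$. Taking $a(y)=\langle g,y\rangle-\varphi^\star(g)$ proves the following.

**Lemma 1.** *If $\varphi,\psi:\mathbb R^d\to\mathbb R$ are convex and $\varphi+\psi\ge t$, then some affine function $a$ satisfies $a\le\varphi$ and $t-a\le\psi$.*

**Gaussian Width.** For $T\subset\mathbb R^d$ containing $0$, let
$$h_T(x)=\sup_{g\in T}\langle g,x\rangle,\qquad w(T)=\mathbb E h_T(G),\qquad w_\alpha(T)=w(T)+\sqrt{\log(1/\alpha)}\,\sup_{g\in T}|g|.$$

**Lemma 2.** *Let $0<\alpha\le1/4$.*

1. *If $\xi\in\mathcal S(\sigma)$, then $\mathbb E h_T(\xi)\le C\sigma w(T)$ and $\mathbb P(h_T(\xi)>C\sigma w_\alpha(T))\le\alpha$.*
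2. *If $\mathbb P(h_T(\sigma G)>1)\le\alpha$, then $\sigma w_\alpha(T)\le C$.*

Part 1 is Talagrand's comparison theorem (Talagrand, 2014, Chapter 2; Vershynin, 2018, Section 8.6). For part 2, the one-dimensional Gaussian tail gives $\sigma|g|\le C/\sqrt{\log(1/\alpha)}$ for every $g\in T$. The median of $h_T(\sigma G)$ is at most one, so Gaussian concentration bounds its mean by $C$.

## 4 Problem Setting

Let $\Theta$ be a nonempty set with a pseudometric $\rho$. Each $\theta\in\Theta$ has a set $\mathcal P_\theta$ of possible laws for the observation $Y\in\mathbb R^d$. An estimator $\widehat\theta$ takes values in $\Theta$, may be randomized, and has measurable losses. The minimax risk is
$$R=\inf_{\widehat\theta}\ \sup_{\theta\in\Theta}\ \sup_{\nu\in\mathcal P_\theta}\ \mathbb E_{Y\sim\nu}\,\rho(\widehat\theta(Y),\theta).$$

Our main case is
$$Y=m_\theta+\xi,\tag{1}$$
where $\theta\mapsto m_\theta$ is any known map and the law of $\xi$ ranges over a class $\mathcal N$. We then write $R(\mathcal N)$. The estimator sees one vector $Y$, and the coordinates of $\xi$ need not be independent. This formulation includes inverse problems, nonlinear functionals, and composite testing.

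## 5 Minimax Analysis

Section 5.1 treats general convex moment constraints. Section 5.2 turns the result into a geometric formula for sub-Gaussian noise.

### 5.1 Convex moment setting

We begin with the assumption on the observation laws.

**Assumption 3.** For every $\theta\in\Theta$:

1. There is a family $\Psi_\theta$ of convex functions $\mathbb R^d\to\mathbb R$ such that $\mathcal P_\theta$ consists of all laws $\nu$ with finite mean and $\int\psi\,d\nu\le0$ for all $\psi\in\Psi_\theta$.
2. Every point of $\mathbb R^d$ is an atom of some finitely supported member of $\mathcal P_\theta$.

**Example 4.** Assumption 3 holds in (1) for $\mathcal S(\sigma)$, for centered noise with covariance at most $\sigma^2I$, and for the class $\{\xi\preceq\sigma G\}$. Part 1 is immediate. The last class is contained in the other two, so it suffices to check part 2 there.

Let $x\ne0$ and $q=\mathbb P(\langle\sigma G,x\rangle>|x|^2)$. The mean of $\sigma G$ on this event is $tx$ for some $t\ge1$. Thus Jensen's inequality gives $\mathbb E\varphi(\sigma G)\ge q\varphi(x)+q\varphi(-x)$ for convex $\varphi\ge0$ with $\varphi(0)=0$. Every convex function takes this form after subtracting an affine function. Hence the law with mass $q$ at each of $\pm x$ and mass $1-2q$ at $0$ belongs to the class.

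Next, we define the discriminators.

**Definition 5.** A *discriminator system* is a family of affine functions $a_{\theta\theta'}:\mathbb R^d\to\mathbb R$ such that
$$a_{\theta\theta'}+a_{\theta'\theta}=\rho(\theta,\theta')\qquad(\theta,\theta'\in\Theta)$$
and $A_\theta=\sup_{\theta'}a_{\theta\theta'}$ is finite everywhere. We set
$$\Gamma=\inf_{(a_{\theta\theta'})}\ \sup_{\theta}\ \sup_{\nu\in\mathcal P_\theta}\int A_\theta\,d\nu .$$

Note that $A_\theta\ge a_{\theta\theta}=0$. The associated estimator is an approximate solution of
$$\min_{\theta\in\Theta}\ \sup_{\theta'\in\Theta}\ a_{\theta\theta'}(Y).\tag{2}$$
Our first main theorem is as follows.

**Theorem 6.** *Under Assumption 3,*
$$\Gamma\le R\le2\Gamma,$$
*and the upper bound is approached by estimators of the form (2).*

*Proof.* See Appendix A. ∎

### 5.2 Sub-Gaussian setting

We now consider (1) with $\mathcal N=\mathcal S(\sigma)$. The following quantity refers neither to estimators nor to the noise class.

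**Definition 7.** Let $\delta>0$. A *$\delta$-separating system* assigns a vector $g_{\theta\theta'}=-g_{\theta'\theta}$ to every pair with $\rho(\theta,\theta')>\delta$, such that
$$\langle g_{\theta\theta'},m_{\theta'}-m_\theta\rangle\ge1.$$
Let $T_\theta=\{0\}\cup\{g_{\theta\theta'}:\rho(\theta,\theta')>\delta\}$. The *separation width* is
$$W(\delta,\alpha)=\inf_{(g_{\theta\theta'})}\ \sup_{\theta\in\Theta}\ w_\alpha(T_\theta),$$
with $\inf\emptyset=\infty$.

**Theorem 8.** *There are universal constants $c,C$ such that the following hold for all $\Theta,\rho,m,d$, all $\delta,\sigma>0$, and all $0<\alpha\le1/10$.*

1. *If $\sigma W(\delta,\alpha)\le c$, then some estimator satisfies $\mathbb P(\rho(\widehat\theta,\theta)>\delta)\le\alpha$ for all $\theta\in\Theta$ and $\xi\in\mathcal S(\sigma)$.*
2. *If some estimator satisfies $\mathbb P(\rho(\widehat\theta,\theta)>\delta/2)\le\alpha$ for all $\theta\in\Theta$ and $\xi\in\mathcal S(\sigma)$, then $\sigma W(\delta,\alpha)\le C$.*

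*Proof.* See Appendix B. ∎

We make three observations.

- The critical noise level is of order $1/W$, up to a factor of two in the accuracy. For $\{0,1\}$-valued losses, that factor disappears.
- For finite $\Theta$, $W$ is the value of a convex program with at most $d|\Theta|^2$ variables and linear constraints.
- A fixed fraction of unknown noise suffices for the converse. Suppose the estimator in part 2 works only for noise $\sigma G+\xi$, with $\xi\in\mathcal S(\eta\sigma)$ independent of $G$. Since we can add $\sigma G$ ourselves, $\sigma W(\delta,\alpha)\le C/\eta$.

## 6 Examples of the Characterization and Its Relationship to Gaussian Noise

Section 6.1 shows that one discriminator class suffices when $\Theta$ is symmetric and convex. Section 6.2 compares our results with the exactly Gaussian model.

### 6.1 Symmetric convex setting

**Assumption 9.** The set $\Theta=-\Theta$ is a convex subset of a real vector space, $m_\theta=m\theta$ is linear, and $\rho(\theta,\theta')=\|\theta-\theta'\|$ for a seminorm.

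For compact, convex, symmetric $T\subset\mathbb R^d$, define
$$b(T)=\sup_{\theta\in\Theta}\{\|\theta\|-h_T(m\theta)\},\qquad B(\sigma)=\inf_T\{b(T)+\sigma w(T)\}.$$
Suppose $\|\theta\|=\sup_{f\in\mathcal F}f(\theta)$ for a class $\mathcal F$ of linear functionals, as for an IPM. The minimax theorem then gives
$$b(T)=\sup_{f\in\mathcal F}\ \min_{g\in T}\ \sup_{\theta\in\Theta}|f(\theta)-\langle g,m\theta\rangle|.$$
Thus $b(T)$ is the worst bias incurred by replacing each $f$ with a linear statistic from $T$. The associated GAN-type estimator approximately solves
$$\min_{\theta\in\Theta}\ \max_{g\in T}\ \langle g,Y-m\theta\rangle.\tag{3}$$
This is the polyhedral estimate of Juditsky and Nemirovski (2020), with a general convex set of contrasts.

We state the lower bound for a much smaller noise class. For $0<\eta\le1$, let $\mathcal G(\sigma,\eta)$ consist of the centered laws with a smooth density $e^{-V}$ such that
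$$\sigma^{-2}I\le\nabla^2V\le(1+\eta)\sigma^{-2}I.$$

**Theorem 10.** *Under Assumption 9,*
$$c\sqrt\eta\,B(\sigma)\le R(\mathcal G(\sigma,\eta))\le R(\mathcal S(\sigma))\le C\,B(\sigma),$$
*and the upper bound is approached by estimators of the form (3). In particular, $R(\mathcal S(\sigma))\asymp B(\sigma)$ with universal constants.*

**Corollary 11.** *Under Assumption 9 and noise in $\mathcal S(\sigma)$, the minimax absolute error for estimating the single number $\|\theta\|$ is also of order $B(\sigma)$.*

*Proof.* See Appendix C for both statements. ∎

**Example 12 (Two extremes).** If $\|\theta\|=|f(\theta)|$, then $T$ can be a segment, and $B$ is the bias plus standard deviation trade-off of Donoho (1994). If $\Theta=\mathbb R^d$ and $m$ is the identity, then $b(T)<\infty$ forces $h_T\ge\|\cdot\|$, so $B(\sigma)=\sigma\mathbb E\|G\|$.

**Example 13 (Covariate shift).** Let $Q$ be a target distribution and let $\Theta$ be any symmetric convex class of $Q$-square-integrable functions. We observe $Y_i=\theta(x_i)+\xi_i$ at fixed source points $x_1,\dots,x_d$. The minimax $L^2(Q)$ risk over $\mathcal S(\sigma)$ is of order
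$$\inf_T\Big\{\sigma w(T)+\sup_{\|u\|_{L^2(Q)}\le1}\ \min_{g\in T}\ \sup_{\theta\in\Theta}\Big|\int u\theta\,dQ-\sum_i g_i\theta(x_i)\Big|\Big\}.$$
No density ratio, smoothness, or kernel structure is required.

### 6.2 Exactly Gaussian setting

Let $R_0(\sigma)$ be the minimax risk in (1) when $\xi=\sigma G$, and let $D=\sup_{\theta\in\Theta}|m\theta|$.

**Theorem 14.**

1. *Under Assumption 9,*
$$c\,R_0(\sigma)\le B(\sigma)\le C\log\big(2+\min\{D/\sigma,\sqrt d\}\big)\,R_0(\sigma).$$
2. *For every integer $L\ge2$, there is an instance of Assumption 9 with $\log D\asymp L\log L$ such that $R_0(1)\le10$ and $R(\mathcal S(1))\ge L/2$.*

*Proof.* See Appendix D. ∎

At $\sigma=1$, the largest ratio $R(\mathcal S(1))/R_0(1)$ therefore lies between the orders $\log D/\log\log D$ and $\log D$. Outside Assumption 9, the difference between the two models can be polynomial.

**Example 15 (Detection).** Consider testing $\theta=0$ against $|\theta|=\varepsilon$, with $m_\theta=\theta$. Every separating system has $h_{T_0}\ge|\cdot|/\varepsilon$, with equality for $g_{0\theta}=\theta/\varepsilon^2$. Hence
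$$W(1/2,\alpha)=\big(\mathbb E|G|+\sqrt{\log(1/\alpha)}\big)/\varepsilon.$$
At constant confidence, the critical radius is of order $\sigma\sqrt d$. For exactly Gaussian noise it is of order $\sigma d^{1/4}$ (Ingster and Suslina, 2003).

### 6.3 Interpretations of our analysis

Theorem 8 separates two requirements. Every distant pair needs a linear test that distinguishes it. The noise, however, is charged only for the tests involving the true parameter, and only through their Gaussian width. Sharing one test among many pairs is free, which is why the number of hypotheses does not appear.

In Theorem 14 and Example 15, the Gaussian estimator gains by subtracting the known noise energy from a quadratic statistic. Theorem 10 shows that, for symmetric convex classes, a fixed uncertainty in the curvature of the noise density reduces this gain to a constant.

## 7 Conclusion

We characterized minimax estimation under unknown sub-Gaussian noise for arbitrary parameter sets and metric losses, and showed that affine discriminators are optimal up to constants. The lower bounds use the uncertainty in the noise law. We do not obtain a constant-factor characterization for exactly Gaussian noise or for noise with independent coordinates.

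# Appendix

## A Proof of Theorem 6

We first prove two lemmas. The first replaces an arbitrary loss by a convex one.

**Lemma 16 (Convex majorant).** *Let $\mathcal P$ satisfy both parts of Assumption 3, with constraint family $\Psi$. Let $\ell:\mathbb R^d\to[0,\infty]$ satisfy $\int\ell\,d\nu<r<\infty$ for every finitely supported $\nu\in\mathcal P$. Then there is a convex $\varphi:\mathbb R^d\to[0,\infty)$ such that $\varphi\ge\ell$ and $\int\varphi\,d\nu\le r$ for all $\nu\in\mathcal P$.*

*Proof.* By part 2 of the assumption, $\ell$ is finite.

First, let $F\subset\mathbb R^d$ be a finite set supporting a member of $\mathcal P$. The simplex of laws on $F$ is compact. It is covered by the relatively open sets $\{\int\ell\,d\nu<r\}$ and $\{\int\psi\,d\nu>0\}$, $\psi\in\Psi$. Hence there are $\psi_1,\dots,\psi_k\in\Psi$ such that the feasible linear program
$$\max\Big\{\int\ell\,d\nu:\ \nu\text{ is a law on }F,\ \int\psi_i\,d\nu\le0\text{ for }i\le k\Big\}$$
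has value below $r$. Linear programming duality gives $\lambda_i\ge0$ such that
$$\varphi_F:=r+\sum_i\lambda_i\psi_i\ge\ell\quad\text{on }F.$$
This function is convex, and $\int\varphi_F\,d\nu\le r$ for all $\nu\in\mathcal P$.

Second, consider the following conditions on $\varphi$ in the compact product space $[0,\infty]^{\mathbb R^d}$:

- $\varphi(y)\ge\ell(y)$, for each $y$;
- $\varphi(tx+(1-t)y)\le t\varphi(x)+(1-t)\varphi(y)$, for each $x,y$ and $0<t<1$;
- $\int\varphi\,d\nu\le r$, for each finitely supported $\nu\in\mathcal P$.

Each condition is closed and involves finitely many points. Any finite collection of them is satisfied by the function equal to $\varphi_F$ on a sufficiently large $F$ and to zero elsewhere. By compactness, some $\varphi$ satisfies all of them. It is finite by part 2 of the assumption, and hence continuous.

Finally, let $Y\sim\nu\in\mathcal P$. Take finite $\sigma$-fields $\mathcal F_k$ increasing to $\sigma(Y)$, and put $Y_k=\mathbb E[Y\mid\mathcal F_k]$. Jensen's inequality shows that the law of $Y_k$ is a finitely supported member of $\mathcal P$. Since $Y_k\to Y$ almost surely, Fatou's lemma gives $\mathbb E\varphi(Y)\le r$. ∎

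**Lemma 17 (Selection).** *Let $F_\theta:\mathbb R^d\to[0,\infty)$, $\theta\in\Theta$, be continuous. For every $\varepsilon>0$, there is a countably valued Borel map $\widehat\theta$ with $F_{\widehat\theta(y)}(y)<\inf_\theta F_\theta(y)+\varepsilon$ for all $y$.*

*Proof.* The sets $\{(y,t):F_\theta(y)<t\}$ are open in $\mathbb R^{d+1}$, so countably many of them, indexed by $\theta_1,\theta_2,\dots$, have the same union. Thus $\inf_\theta F_\theta=\inf_kF_{\theta_k}$. Choose the first $\theta_k$ within $\varepsilon$ of this infimum. ∎

**Proof of Theorem 6.** For the upper bound, fix a discriminator system. Each $A_\theta$ is finite and convex, hence continuous. Apply Lemma 17 with $F_\theta=A_\theta$. For every $\theta$ and $y$,
$$\rho(\widehat\theta,\theta)=a_{\widehat\theta\theta}(y)+a_{\theta\widehat\theta}(y)\le A_{\widehat\theta}(y)+A_\theta(y)\le2A_\theta(y)+\varepsilon .$$
Integrating and optimizing gives $R\le2\Gamma$.

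For the lower bound, take an estimator with worst-case risk below $r$. Let $\ell_\theta(y)=\mathbb E\rho(\widehat\theta(y),\theta)$, where the expectation is over its internal randomness. Lemma 16 gives convex $\varphi_\theta\ge\ell_\theta$ with $\int\varphi_\theta\,d\nu\le r$ for $\nu\in\mathcal P_\theta$. By the triangle inequality,
$$\varphi_\theta+\varphi_{\theta'}\ge\ell_\theta+\ell_{\theta'}\ge\rho(\theta,\theta').$$
For each unordered pair of distinct parameters, Lemma 1 supplies affine functions $a_{\theta\theta'}\le\varphi_\theta$ and $a_{\theta'\theta}\le\varphi_{\theta'}$ whose sum is $\rho(\theta,\theta')$. Set $a_{\theta\theta}=0$. Then $A_\theta\le\varphi_\theta$, so $\Gamma\le r$. ∎

## B Proof of Theorem 8

**Part 1.** Choose a separating system with $\sigma w_\alpha(T_\theta)\le2c$ for all $\theta$. The functions $F_\theta(y)=h_{T_\theta}(y-m_\theta)$ are nonnegative and continuous. Whenever $\rho(\theta,\theta')>\delta$,
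$$F_\theta(y)+F_{\theta'}(y)\ge\langle g_{\theta\theta'},y-m_\theta\rangle-\langle g_{\theta\theta'},y-m_{\theta'}\rangle\ge1 .\tag{4}$$
Let $\widehat\theta$ be given by Lemma 17 with $\varepsilon=1/4$, and let $\theta$ be the true parameter. For small $c$, Lemma 2 shows that $F_\theta(Y)\le1/4$ with probability at least $1-\alpha$. On this event $F_\theta(Y)+F_{\widehat\theta}(Y)<1$, so (4) forces $\rho(\widehat\theta,\theta)\le\delta$.

**Part 2.** Let $\ell_\theta(y)=\mathbb P(\rho(\widehat\theta(y),\theta)>\delta/2)$. Apply Lemma 16 with $r=5\alpha/4\le1/8$ to obtain convex majorants $\varphi_\theta$. Zero noise and $\sigma G$ both belong to $\mathcal S(\sigma)$. Hence
$$\varphi_\theta(m_\theta)\le\tfrac18,\qquad\mathbb P\big(\varphi_\theta(m_\theta+\sigma G)\ge\tfrac12\big)\le\tfrac52\alpha\le\tfrac14 .\tag{5}$$

If $\rho(\theta,\theta')>\delta$, then $\varphi_\theta+\varphi_{\theta'}\ge\ell_\theta+\ell_{\theta'}\ge1$. For each such unordered pair, Lemma 1 gives an affine $a$ with $a\le\varphi_\theta$ and $1-a\le\varphi_{\theta'}$. By (5), $a(m_\theta)\le1/8$ and $a(m_{\theta'})\ge7/8$. We can therefore define a separating system by
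$$g_{\theta\theta'}=-g_{\theta'\theta}=\frac{\nabla a}{a(m_{\theta'})-a(m_\theta)} .$$

If $\varphi_\theta(m_\theta+x)<1/2$, then $a(m_\theta+x)<a(m_{\theta'})$, and so
$$\langle g_{\theta\theta'},x\rangle=\frac{a(m_\theta+x)-a(m_\theta)}{a(m_{\theta'})-a(m_\theta)}<1 .$$
The same argument with $1-a$ applies to $g_{\theta'\theta}$ and $\varphi_{\theta'}$. Thus (5) gives $\mathbb P(h_{T_\theta}(\sigma G)>1)\le5\alpha/2$ for every $\theta$. By Lemma 2, $\sigma w_{5\alpha/2}(T_\theta)\le C$. Since $\log(1/\alpha)\le2\log(2/(5\alpha))$ for $\alpha\le1/10$, the claim follows. ∎

## C Proofs in Section 6.1

Call a random element $X$ of $\Theta$ *admissible* if it is symmetric, finitely supported, and satisfies $mX\preceq\sigma G$. Let $S$ be the supremum of $\mathbb E\|X\|$ over admissible $X$.

**Lemma 18.** *Under Assumption 9, $B(\sigma)\le CS$.*

*Proof.* We may assume $S<\infty$. Let $\ell(y)=\sup\{\|\theta\|:\theta\in\Theta,\ m\theta=y\}$, with $\ell=0$ outside $m\Theta$.

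Let $Z\preceq\sigma G$ be finitely supported. For each atom $y\in m\Theta$, choose $\theta_y\in\Theta$ with $m\theta_y=y$. Put $\theta_y=0$ for the other atoms. Let $X=\epsilon\theta_Z$ with an independent uniform sign $\epsilon$. For convex $\psi$, the even part $\psi_e(y)=(\psi(y)+\psi(-y))/2$ is convex and minimal at zero. Therefore
$$\mathbb E\psi(mX)\le\mathbb E\psi_e(Z)\le\mathbb E\psi_e(\sigma G)=\mathbb E\psi(\sigma G).$$
So $X$ is admissible. Optimizing the choices of $\theta_y$ gives $\mathbb E\ell(Z)\le S$.

Fix $r>S$. Lemma 16 and Example 4 give a convex $\varphi\ge\ell$ with $\mathbb E\varphi(\sigma G)\le r$. The set
$$U=\{x:\varphi(x)+\varphi(-x)\le8r\}$$
is closed, convex, and symmetric, and $\mathbb P(\sigma G\in U)\ge3/4$. Its polar $U^\circ$ satisfies $U=\{h_{U^\circ}\le1\}$. By Lemma 2, $U^\circ$ is compact and $\sigma w(U^\circ)\le C$.

For $\theta\in\Theta$, put $t=\max\{1,h_{U^\circ}(m\theta)\}$. Then $\theta/t\in\Theta$ and $m\theta/t\in U$, so $\|\theta\|/t\le\varphi(m\theta/t)\le8r$. Hence $T=8rU^\circ$ has $b(T)\le8r$ and $\sigma w(T)\le Cr$. ∎

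**Lemma 19 (Log-concave coupling).** *Let $p_1,\dots,p_N>0$ sum to one, and suppose $Z\sim\sum_ip_i\delta_{x_i}$ satisfies $Z\preceq G$. Then there are smooth, positive, log-concave functions $q_i$ with $\sum_iq_i=1$ such that*
$$\mathbb Eq_i(G)=p_i,\qquad\mathbb E[G\,q_i(G)]=p_ix_i/2 .$$

*Proof.* For $u_i\in\mathbb R$ and $v_i\in\mathbb R^d$, consider the smooth function
$$J(u,v)=\sum_ip_i\big(u_i+\tfrac12\langle v_i,x_i\rangle\big)-\mathbb E\log\sum_ip_ie^{u_i+\langle v_i,G\rangle}.$$
Since $\mathbb EZ=0$, adding the same pair to all $(u_i,v_i)$ does not change $J$. We may thus maximize over the subspace where $\sum_ip_iu_i=0$ and $\sum_ip_iv_i=0$.

On this subspace, let $M(y)=\max_i(u_i+\langle v_i,y\rangle)$. The affine functions have weighted mean zero, so $M\ge0$, and $M\equiv0$ only if $(u,v)=0$. By homogeneity, $\mathbb EM(G)\to\infty$ as $|(u,v)|\to\infty$. The first sum in $J$ is at most $\frac12\mathbb EM(Z)\le\frac12\mathbb EM(G)$. Consequently,
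$$J(u,v)\le-\tfrac12\mathbb EM(G)-\log\min_ip_i ,$$
and a global maximizer exists. At a maximizer, set
$$q_i(y)=\frac{p_ie^{u_i+\langle v_i,y\rangle}}{\sum_jp_je^{u_j+\langle v_j,y\rangle}} .$$
These functions are log-concave, and the equations $\nabla J=0$ are the required identities. ∎

### C.1 Proof of Theorem 10

We use the following inequality of Brascamp and Lieb (1976): a density $e^{-V}$ with $\nabla^2V\ge\beta I$ has covariance at most $\beta^{-1}I$. For a law in $\mathcal G(\sigma,\eta)$, it bounds the covariance of every exponential tilt by $\sigma^2I$. These covariances are the Hessians of the log-moment generating function. Hence $\mathcal G(\sigma,\eta)\subset\mathcal S(\sigma)$, which is the middle inequality.

**Upper bound.** Let $\widehat\theta$ solve (3) within $\varepsilon$, using Lemma 17. Since $(\widehat\theta-\theta)/2\in\Theta$ and $h_T$ is a seminorm,
$$\|\widehat\theta-\theta\|\le2b(T)+h_T(m\widehat\theta-m\theta)\le2b(T)+2h_T(\xi)+\varepsilon .$$
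Lemma 2 gives $R(\mathcal S(\sigma))\le CB(\sigma)$.

**Lower bound.** Let $X\sim\sum_ip_i\delta_{\theta_i}$ be admissible, and apply Lemma 19 to $x_i=m\theta_i/\sigma$. Given $G$, draw an index $K$ with probabilities $q_i(G)$. With an independent standard Gaussian $G'$, define
$$Y=\frac{\sigma(\sqrt\eta\,G+G')}{\sqrt{1+\eta}},\qquad\lambda=\frac{\sqrt\eta}{2\sqrt{1+\eta}} .$$
Then $\mathbb E[Y\mid K]=m(\lambda\theta_K)$ and $\lambda\theta_K\in\Theta$.

First, we check the noise law. Condition on $K=i$. The negative log-density of $H=\sqrt\eta\,G$ has Hessian at least $\eta^{-1}I$. The density $e^{-V}$ of $H+G'$ satisfies
$$\nabla^2V(y)=I-\operatorname{Cov}(H\mid H+G'=y).$$
By the Brascamp–Lieb inequality, this covariance is at most $(1+\eta^{-1})^{-1}I$. Thus $(1+\eta)^{-1}I\le\nabla^2V\le I$. After rescaling, the conditional law of $Y-m(\lambda\theta_i)$ belongs to $\mathcal G(\sigma,\eta)$.

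Second, take an estimator with worst-case risk $r$ over this class. Let $(\widetilde G,\widetilde K)$ be a conditionally independent copy of $(G,K)$ given $Y$. The triangle inequality gives
$$\lambda\,\mathbb E\|\theta_K-\theta_{\widetilde K}\|\le2r .\tag{6}$$
Here $(G,\widetilde G)$ is jointly Gaussian with cross-covariance $\kappa I$, where $\kappa=\eta/(1+\eta)\le1/2$. Given this pair, the indices are drawn independently from $q(G)$ and $q(\widetilde G)$.

Finally, take independent standard Gaussians $G_1,G_3,G_4$, and let $G_2=\kappa G_1+\kappa G_3+\sqrt{1-2\kappa^2}\,G_4$. Draw $K_j$ from $q(G_j)$ conditionally independently for $j=1,2,3$. Both $(K_1,K_2)$ and $(K_2,K_3)$ have the law of $(K,\widetilde K)$, while $K_1$ and $K_3$ are independent. Since $\mathbb EX=0$, Jensen's inequality and (6) give
$$\mathbb E\|X\|\le\mathbb E\|\theta_{K_1}-\theta_{K_3}\|\le2\,\mathbb E\|\theta_K-\theta_{\widetilde K}\|\le4r/\lambda .$$
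Hence $r\ge\sqrt\eta\,S/12$, and Lemma 18 completes the proof. ∎

### C.2 Proof of Corollary 11

The estimator $\|\widehat\theta\|$ gives the upper bound. For the lower bound, let $X$ be admissible. The observation $Y=mX$ arises from the random parameter $X$ with zero noise. It also arises from the parameter $0$ with noise $mX\in\mathcal S(\sigma)$. An estimator $\widehat N$ with worst-case risk $r$ therefore satisfies
$$2r\ge\mathbb E\big|\widehat N-\|X\|\big|+\mathbb E|\widehat N|\ge\mathbb E\|X\|.$$
Now apply Lemma 18. ∎

## D Proofs in Section 6.2

### D.1 Proof of Theorem 14, part 1

The first inequality follows from Theorem 10. For the second, rescale so that $\sigma=1$, and take an estimator with Gaussian risk $r$. Starting from an admissible $X_0$, define
$$Y_k=\tfrac12mX_k+G_k,\qquad X_{k+1}=\mathbb E[X_k\mid Y_k],$$
with fresh standard Gaussians $G_k$. All $X_k$ lie in the convex hull of the support of $X_0$, and $mX_k\in\mathcal S(1)$ by Jensen's inequality.

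We have $\mathbb E\|X_k/2-\widehat\theta(Y_k)\|\le r$. Conditional Jensen gives the same bound with $X_{k+1}$ in place of $X_k$. Hence
$$\mathbb E\|X_k-X_{k+1}\|\le4r .\tag{7}$$

Next, we use the information bound of Russo and Zou (2016). The Donsker–Varadhan inequality gives, for every $v$,
$$\langle v,\mathbb E[mX_k\mid Y_k=y]\rangle-\tfrac12|v|^2\le\mathrm{KL}(P_{X_k\mid Y_k=y}\,\|\,P_{X_k}).$$
Maximizing over $v$ and averaging over $y$ yields
$$\tfrac12\mathbb E|mX_{k+1}|^2\le I(X_k;Y_k)\le\tfrac18\mathbb E|mX_k|^2 ,$$
where the last inequality compares the conditional law of $Y_k$ with $N(0,I)$. Since $\mathbb E|mX_0|^2\le\min\{D^2,d\}$, we obtain $\mathbb E|mX_n|^2\le1$ for $n=\lceil\log_2(2+\min\{D,\sqrt d\})\rceil$.

For $\theta\in\Theta$, let $t=\max\{1,|m\theta|\}$. The means at $\pm\theta/t$ are at distance at most two, so the two-point bound gives $r\ge c\|\theta\|/t$. Thus $\mathbb E\|X_n\|\le Cr$. Summing (7) gives $\mathbb E\|X_0\|\le(4n+C)r$, and Lemma 18 applies. ∎

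### D.2 Proof of Theorem 14, part 2

**Construction.** Let $k_j=(C_0L^5)^j$, where $C_0$ is a large universal integer. Consider the tree whose nodes at level $j\in\{1,\dots,L+1\}$ are the sequences $v=(s_1,\dots,s_{j-1})$ with $s_i\in\{\pm1\}^{k_i}$. Level $j$ has $N_j\le2^{2k_{j-1}}$ nodes. Each node at a level $j\le L$ receives its own block of $k_j$ coordinates.

For a leaf $\pi=(s_1,\dots,s_L)$, let $x_\pi$ equal $s_j$ on the block of $(s_1,\dots,s_{j-1})$ for each $j\le L$, and zero elsewhere. Let $m$ be the identity, and define
$$\Theta=\operatorname{conv}\{\pm x_\pi\},\qquad\|\theta\|=\sum_{j=1}^L\ \max_{v\text{ at level }j}\frac{|\theta_v|}{\sqrt{k_j}},$$
where $\theta_v$ is the block of $\theta$ at $v$. Then $\|x_\pi\|=L$ and $D^2=\sum_{j=1}^Lk_j$, so $\log D\asymp L\log L$.

**Sub-Gaussian lower bound.** Let $\epsilon$ have independent uniform signs on all coordinates. Starting at the root, use the signs on the current block to choose a child, until a leaf $\pi$ is reached. Then $X=x_\pi=\mathbb E[\epsilon\mid\pi]$ is centered and belongs to $\mathcal S(1)$.

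Take independent copies $X_1,X_2$ as the parameter and the noise. They are exchangeable given $Y=X_1+X_2$. Hence
$$2R(\mathcal S(1))\ge\mathbb E\|X_1-X_2\|\ge\mathbb E\|X_1\|=L .$$

**Gaussian upper bound.** Write $\theta=\sum_\pi c_\pi x_\pi$ with $\sum_\pi|c_\pi|\le1$. Let $\lambda_v$ be the sum of $|c_\pi|$ over the leaves in the subtree of $v$. For $v$ at a level $j\le L$, put $a_v=|\theta_v|/\sqrt{k_j}\le\lambda_v$. The numbers $\lambda_v$ sum to at most one on each level, so at most $L^2$ nodes have $a_v>1/L$.

Let $Y=\theta+G$. *Flag* a node $v$ at level $j\le L$ if $|Y_v|^2-k_j>2k_j/L^2$. Since $|\theta_v|^2\le k_j$, Gaussian and chi-square tail bounds give
$$\mathbb P\Big(\big||Y_v|^2-k_j-|\theta_v|^2\big|>k_j/L^2\Big)\le4e^{-ck_j/L^4}\le\frac1{N_jL^3}$$
for large $C_0$. This has two consequences:

- The expected number of flagged nodes is at most $2L^2$.
- With probability at least $1-1/L$, every node with $a_v>2/L$ is flagged. Call this event $E$.

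Call a node *live* if it or one of its descendants is flagged. Leaves are never live. Let $H_v=\operatorname{span}\{s:(v,s)\text{ is live}\}$, let $P_v$ be the orthogonal projection onto $H_v$, and set $\widetilde\theta_v=P_vY_v$.

We first bound the noise term. The space $H_v$ depends only on blocks strictly below $v$, so it is independent of $G_v$. On each level, $\sum_v\dim H_v$ is at most the number of flagged nodes. Therefore
$$\mathbb E\sum_{j=1}^L\max_{v\text{ at level }j}\frac{|P_vG_v|}{\sqrt{k_j}}\le\sum_{j=1}^L\sqrt{\frac{2L^2}{k_j}}\le1 .$$

We next bound the bias $\beta_v=|\theta_v-P_v\theta_v|/\sqrt{k_j}$ on $E$. If $v$ is not live, then $\beta_v\le2/L$. If $v$ is live, the contributions of its live children lie in $H_v$, so $\beta_v$ is at most the sum of $\lambda_u$ over its non-live children $u$. Non-live nodes with live parents have disjoint subtrees, so their total weight over the whole tree is at most one. Hence, on $E$,
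$$\sum_{j=1}^L\max_{v\text{ at level }j}\beta_v\le L\cdot\frac2L+1=3 .$$
Outside $E$, this sum is at most $L$. Altogether, $\mathbb E\|\widetilde\theta-\theta\|\le1+3+1=5$. Replacing $\widetilde\theta$ by a nearest point of $\Theta$ in $\|\cdot\|$ at most doubles the error, so $R_0(1)\le10$. ∎
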